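# Independence from Which Covariates? A Dirichlet Characterization for Causal Meta-Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent causal approach to pairwise and network meta-analysis targets the effect of a treatment in the average population and the average center. Aggregate data identify this effect when center effects are independent of each study's covariate distribution. The covariates, however, are neither observed nor specified. We ask when the assumption, and the target, are unchanged if the covariates are grouped into categories.

For a prognostic covariate, continuous or ordinal, the assumption survives every choice of cut-points if and only if the study populations are identical or are drawn from a Dirichlet process. When the populations are continuous and not identical, it already fails for some grouping into at most three bands.

Under bounded overlap, the range of the target over all stratifications equals an explicit optimal transport cost, up to constants. Even the causal risk difference depends on the stratification, unless the populations are identical or there is no effect modification.

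## 1 Introduction

**Motivations.** Boughdiri et al. (2026) describe a study by a covariate distribution $P$ and a response function $\mu$. Variation in $P$ is population heterogeneity, and variation in $\mu$ is a center effect. Their target combines the mean response function with the mean population. An arm-level average estimates it provided that $\mu$ and $P$ are independent.

The covariate $X$ never appears in the data, so one may ask which $X$ is meant. One reader has exact age in mind, and another has age bands. Whatever the bands leave out is counted by the second reader as a center effect. Both readers compute the same estimate, but they make different assumptions and may have different targets.

Requiring the assumption for *some* $X$ is vacuous, since a constant $X$ satisfies it. We determine what it means to require it however $X$ is categorized.

**Contributions and organization of the paper.** Section 2 recalls the model and shows that stratification can reverse the sign of the target. Section 3 characterizes the models in which the assumption survives stratification (Propositions 1 and 2). In those models, between-study heterogeneity bounds patient-level effect modification. Section 4 bounds the variation of the target from both sides (Proposition 3) and treats the three usual effect measures. The main proofs are in Appendix A.

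**Related works.** The model extends that of Berenfeld et al. (2025). Its assumption is a form of the independence of cause and mechanism, formalized for exchangeable data by Guo et al. (2023). The phenomenon studied here differs from non-collapsibility (Campbell and Jansen, 2026), since it affects the risk difference.

The closest mathematical results characterize Dirichlet laws by *neutrality* (Darroch and Ratcliff, 1971; Fabius, 1973; Doksum, 1974; Geiger and Heckerman, 1997; Bobecka and Wesołowski, 2007). Last (2020) and Dello Schiavo and Lytvynov (2023) give characterizations by integral identities. Neutrality concerns whole conditional distributions within strata. Our hypothesis concerns one number per stratum, its risk, which is moreover blurred by an unknown center effect. For a continuous covariate we need only two conditional moments of that number. For finitely many categories and no center effect, Proposition 2 reduces to a neutrality theorem of the classical kind.

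Our proof passes through the harness property of Hammersley (1967). The idea that two conditional moments can determine all others comes from the theory of quadratic harnesses (Wesołowski, 1993; Bryc et al., 2007). The optimization over strata in Section 4 resembles persuasion with heterogeneous priors (Alonso and Câmara, 2016).

## 2 Reminders on causal (network) meta-analysis

### 2.1 The hierarchical model

Each study draws a pair $(P,\mu)$ from a law $\Pi$. Here $P$ is a distribution on a standard Borel space $\mathcal X$, and $\mu(a,x)\in[0,1]$ is the risk under treatment $a$ at covariate value $x$. Write $\mathbb E$ for expectation under $\Pi$, and put $P^*=\mathbb E[P]$ and $\mu^*=\mathbb E[\mu]$. The risk in a study and the target are
$$\psi^a=\int\mu(a,x)\,dP(x),\qquad \psi^{*a}=\int\mu^*(a,x)\,dP^*(x).$$

**Assumption 1** (Independence). $\mu$ and $P$ are independent.

We realize them on the two factors of a product probability space, with $\mu$ jointly measurable. This is Assumption 8 of Boughdiri et al. (2026). It gives $\mathbb E[\psi^a]=\psi^{*a}$, the limit of their estimator.

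For networks, they also require the availability of each arm to be independent of $(P,\mu)$. That requirement passes to any function of $(P,\mu)$, so our results cover the pairwise and network settings alike.

### 2.2 Stratified covariates

A *stratification* is a finite Borel partition $\mathcal C$ of $\mathcal X$. We ignore $P^*$-null sets, since each is almost surely $P$-null.

**Assumption 2** (Stratum positivity). If $P^*(C)>0$, then $P(C)>0$ almost surely.

Replacing $X$ by its stratum gives another instance of the model, with the same aggregate data. Its population is $P^{\mathcal C}=(P(C))_{C\in\mathcal C}$. Its response function $\mu^{\mathcal C}$ and its target are given by
$$\mu_C(a)=\frac1{P(C)}\int_C\mu(a,x)\,dP(x),\qquad \psi^{*a}_{\mathcal C}=\sum_{C\in\mathcal C}P^*(C)\,\mathbb E[\mu_C(a)].$$
We say that *independence holds at* $\mathcal C$ if $\mu^{\mathcal C}$ and $P^{\mathcal C}$ are independent. In that case $\psi^{*a}_{\mathcal C}=\psi^{*a}$.

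**An example.** Let $X=(Z,W)$ be two binary covariates. There is no center effect: $\mu(0,X)=0.5$ and $\mu(1,X)=0.2+0.5W$. Half of the studies have $P(Z=1)=0.9$, and half have $P(Z=1)=0.1$. In each study, $W=1$ has probability $0.8$ in the larger $Z$-stratum and $0.2$ in the smaller one.

Every study has $P(W=1)=0.74$, so every study has risk difference $+0.07$. This is also the target for $X$. If only $Z$ is retained, the treated risk in a given stratum is $0.6$ in half of the studies and $0.3$ in the others. The target becomes $0.45-0.5=-0.05$.

## 3 When does independence survive stratification?

We start with a real covariate. A *band* is an interval of $\mathcal X$ with positive $P^*$-mass. A *banding* is a stratification into bands.

**Assumption 3** (Prognostic covariate). $\mathcal X\subset\mathbb R$, and one of the following holds for some treatment $a$.

- *Continuous case:* $P^*$ has no atom, and $\mu^*(a,\cdot)$ is not $P^*$-a.e. constant on any band.
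- *Ordinal case:* $P^*$ is not carried by two points, $\mu(a,\cdot)$ is almost surely nondecreasing, and $\mu^*(a,\cdot)$ is strictly increasing.

The continuous case places no further restriction on the center effects.

### 3.1 Three bands

Let $D$ be the law of $(X,X)$ when $X\sim P^*$.

**Proposition 1.** *Under Assumptions 1–3, suppose that $\mathbb E[\mu_C(a)\mid P^{\mathcal C}]$ is constant for every banding $\mathcal C$ with at most three bands and every $C\in\mathcal C$. Then there is $\rho\in[0,1)$ such that*
$$\mathbb E[P\otimes P]=(1-\rho)\,P^*\otimes P^*+\rho D.\tag{1}$$
*In particular, for every bounded measurable $f$,*
$$\operatorname{Var}_\Pi\Big(\int f\,dP\Big)=\rho\operatorname{Var}_{P^*}(f).\tag{2}$$

All functions of $X$ must therefore have the same intraclass correlation $\rho$. This can be checked against published baseline tables.

**Corollary 1.** *Under Assumptions 1–3, in the continuous case, suppose that $P$ is almost surely atomless and is not almost surely equal to $P^*$. Then independence fails at some banding with at most three bands.*

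Indeed, the left side of (1) would give no mass to the diagonal. Then $\rho=0$, and (2) forces $P=P^*$.

### 3.2 All stratifications

Recall that $P$ is a Dirichlet process $\mathrm{DP}(\kappa P^*)$ if each $P^{\mathcal C}$ has the Dirichlet law with parameters $(\kappa P^*(C))_{C\in\mathcal C}$ (Ferguson, 1973).

**Proposition 2.** *Under Assumptions 1–3, the following are equivalent.*

*(i) Independence holds at every banding.*

*(ii) Independence holds at every stratification.*

*(iii) Either $P=P^*$ almost surely, or $P\sim\mathrm{DP}(\kappa P^*)$ for some $\kappa\in(0,\infty)$.*

*In the continuous case, (i) may be weakened to the constancy of $\mathbb E[\mu_C(a)^n\mid P^{\mathcal C}]$ for $n=1,2$, for all bandings.*

*On any standard Borel space, (ii) and (iii) remain equivalent under Assumptions 1 and 2, provided that $P^*$ has no atom and some $\mu^*(a,\cdot)$ is not a.e. constant.*

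The last statement covers covariate vectors with a continuous component. In (iii), $\rho=1/(\kappa+1)$. For an ordinal covariate such as disease stage, (iii) is the familiar Dirichlet-multinomial model. For a continuous covariate it is severe: two patients from one study have identical covariates with probability $\rho$.

**Remark 1.** The freedom to choose cut-points matters. Suppose $P=P_Z\otimes P_W$, with $P_Z$, $P_W$ and $\mu$ mutually independent. Then Assumption 1 survives the deletion of either coordinate, whatever their laws.

### 3.3 A consequence for aggregate data

Put $\delta=\mu(a,\cdot)-\mu(b,\cdot)$ and $\delta^*=\mathbb E[\delta]$. Let $\tau^2=\operatorname{Var}_\Pi(\psi^a-\psi^b)$ be the between-study variance of the risk difference.

**Corollary 2.** *Under Assumption 1 and (1) with $\rho>0$, we have $\operatorname{Var}_{P^*}(\delta^*)\le\tau^2/\rho$, with equality when there is no center effect. For every population $Q\ll P^*$,*
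$$\Big|\int\delta^*dQ-\int\delta^*dP^*\Big|\le\tau\sqrt{\chi^2(Q\Vert P^*)/\rho}.$$

To see this, apply (2) conditionally on $\mu$, which gives
$$\tau^2=\operatorname{Var}_\Pi\Big(\int\delta\,dP^*\Big)+\rho\,\mathbb E[\operatorname{Var}_{P^*}(\delta)].$$
Jensen's inequality gives the first claim, and the Cauchy–Schwarz inequality gives the second. Aggregate data then carry information about populations other than $P^*$.

## 4 How much does the target depend on the stratification?

The target could conceivably stay fixed even where independence fails. We examine this under the usual overlap condition, which implies Assumption 2.

**Assumption 4** (Overlap). $P^*$ has no atom, and $P$ has a jointly measurable density $w>0$ with respect to $P^*$.

Fix real coefficients $\ell_a$, such as those of a risk difference. Put
$$m=\sum_a\ell_a\mu^*(a,\cdot),\qquad\Theta(\mathcal C)=\sum_a\ell_a\psi^{*a}_{\mathcal C},\qquad \Delta=\sup_{\mathcal C}\Theta(\mathcal C)-\inf_{\mathcal C}\Theta(\mathcal C).$$
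The following quantities measure how differently two patient profiles are recruited, and how far this can be aligned with differences in $m$:
$$d(x,y)^2=\mathbb E\Big[\Big(\frac{w(x)-w(y)}{w(x)+w(y)}\Big)^2\Big],\qquad \Lambda=\sup_\gamma\int|m(x)-m(y)|\,d(x,y)^2\,d\gamma(x,y).$$
The supremum runs over all couplings $\gamma$ of $P^*$ with itself.

**Proposition 3.** *Under Assumptions 1 and 4, $\Delta\ge\Lambda/(3\sqrt3)$. Moreover, $\Delta=0$ if and only if $P=P^*$ almost surely or $m$ is a.e. constant.*

*If in addition $\Gamma^{-1}\le w\le\Gamma$, then*
$$\frac{\Lambda}{3\sqrt3}\le\Delta\le326\,\Gamma^3\Lambda,\qquad\Big|\Theta(\mathcal C)-\int m\,dP^*\Big|\le\frac\Gamma4(\sup m-\inf m)\,\mathbb E[\chi^2(P\Vert P^*)].$$

The dependence on the stratification is thus of second order in the population heterogeneity. It is small when the studies recruit similar patients.

**Corollary 3.** *Under Assumptions 1 and 4, suppose that $0<\mu^*<1$ and that $P$ is not almost surely equal to $P^*$. The contrast between $\psi^{*a}_{\mathcal C}$ and $\psi^{*b}_{\mathcal C}$ is the same for all $\mathcal C$ if and only if the following condition holds $P^*$-a.e.*

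| Contrast | Condition |
|---|---|
| Risk difference | $\mu^*(a,\cdot)-\mu^*(b,\cdot)$ is constant |
| Risk ratio | $\mu^*(a,\cdot)/\mu^*(b,\cdot)$ is constant |
| Odds ratio | $\mu^*(a,\cdot)=\mu^*(b,\cdot)$, or both are constant |

**Remark 2.** The limit $\mathbb E[\psi^a]$ of the arm-level estimator has another reading that needs no independence. Average the centers in proportion to their recruitment from each stratum, by setting $\tilde\mu_C(a)=\mathbb E[P(C)\mu_C(a)]/P^*(C)$. Then $\sum_CP^*(C)\tilde\mu_C(a)=\mathbb E[\psi^a]$ for every $\mathcal C$. This describes patients treated in the centers that would recruit them, whereas $\psi^{*a}$ describes patients sent to an independently drawn center.

## 5 Conclusion

The identification result of Boughdiri et al. (2026) holds for any covariate that satisfies its assumption. Outside the homogeneous and Dirichlet cases, a prognostic covariate has to be named, together with the precision at which it is recorded. This also matters for checks based on individual data. Independence can fail for the recorded categories while holding for the underlying covariate.

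Our results have three limits. The ordinal case requires center effects that preserve the ordering of risks. The lower bound in Proposition 3 uses arbitrary strata, which need not be bands. We have also not classified the models without overlap in which the target is stable although independence fails.

## A Proofs

### A.1 Two lemmas

In Sections A.1–A.3 we drop the treatment $a$ of Assumption 3 from the notation. Write $m=\mu^*$, $|I|=P^*(I)$ and $m_I=|I|^{-1}\int_Im\,dP^*$. A *split* of a band $L$ is a partition into two bands $A<A'$.

Let $\mathcal G_L$ be the $\sigma$-field generated by the masses $P(J)$ of the intervals $J$ disjoint from $L$. The variable $P(L)$ is $\mathcal G_L$-measurable, and $\mathcal G_L\subset\mathcal G_I$ when $I\subset L$.

Finitely many intervals disjoint from $L$ are unions of bands of a banding that contains $L$. So if $\mathbb E[\mu_C^n\mid P^{\mathcal C}]$ is constant for all bandings, a monotone class argument gives
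$$\mathbb E[\mu_L^n\mid\mathcal G_L]\ \text{ is constant for every band }L.\tag{$M_n$}$$

Call a bounded function $G\ge0$ of $P$ *admissible for* $L$ if
$$\mathbb E[G\,\mu_IP(I)]=m_I\,\mathbb E[G\,P(I)]\tag{3}$$
for $I=L$ and for each part $I$ of each split of $L$.

Assumption 1 gives (3) for $G=1$. Hence, whenever $\mathbb E[\mu_I\mid P^{\mathcal C}]$ is constant with $I\in\mathcal C$, the constant is $m_I$. We obtain two sources of admissible variables.

- Under the hypothesis of Proposition 1, $P(\mathcal X\setminus L)$ is admissible for either part $L$ of a split of $\mathcal X$.
- Under $(M_1)$, every bounded $\mathcal G_L$-measurable $G\ge0$ is admissible for $L$.

**Lemma 1.** *If $G$ is admissible for $L$, then $\mathbb E[GP(A)]=\frac{|A|}{|L|}\mathbb E[GP(L)]$ for every band $A\subset L$.*

*Proof.* Put $\nu(I)=\mathbb E[GP(I)]$ and take a split $(A,A')$. Since $\mu_IP(I)$ is additive in $I$, (3) gives $m_A\nu(A)+m_{A'}\nu(A')=m_L\nu(L)$. Also $|A|m_A+|A'|m_{A'}=|L|m_L$. Therefore
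$$(m_A-m_{A'})\Big(\nu(A)-\frac{|A|}{|L|}\nu(L)\Big)=0.$$
In the ordinal case $m_A<m_{A'}$, so the second factor vanishes.

In the continuous case, transform $X$ so that $P^*$ is uniform, and write $A=(s,v)$. Then $m_A=m_{A'}$ means that $\int_s^v(m-m_L)=0$. By Assumption 3, this cannot hold on a whole interval of values of $v$. The second factor thus vanishes for a dense set of $v$. It is continuous in $v$, because $\nu\le\|G\|_\infty P^*$, so it vanishes for all $v$.

Other bands follow by taking differences. ∎

**Lemma 2.** *Let $L$ be a band that has a split. Suppose either that the hypothesis of Proposition 1 holds, $L=\mathcal X$ and $G=1$, or that $(M_1)$ holds and $G\ge0$ is bounded and $\mathcal G_L$-measurable. Then there are constants $c_0,c_1$ such that*
$$\mathbb E[G\,P\otimes P]=c_0\,P^*\otimes P^*+c_1D\quad\text{on }L\times L.$$

*Proof.* For a split $(A,A')$, put $c(A)=\mathbb E[GP(A)P(A')]/(|A||A'|)$. Let $(B,B')$ be another split, with $A\subset B$. Apply Lemma 1 on $B$ with $GP(B')$, and on $A'$ with $GP(A)$. This gives
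$$|A||B'|\,c(B)=\mathbb E[GP(A)P(B')]=|A||B'|\,c(A).$$
So $c(A)$ is a constant $c_0$.

Define $c_1$ by $\mathbb E[GP(L)^2]=c_0|L|^2+c_1|L|$. Lemma 1 on $L$ with $GP(L)$ gives $\mathbb E[GP(A)P(L)]=|A|(c_0|L|+c_1)$. Subtracting the previous display,
$$\mathbb E[GP(A)P(B)]=c_0|A||B|+c_1|A|.$$
The two measures therefore agree on products of initial segments of $L$. These products form a generating $\pi$-system. ∎

### A.2 Proof of Proposition 1

Apply Lemma 2 with $L=\mathcal X$ and $G=1$. Comparing total masses gives $c_0+c_1=1$. This proves (1) and (2) with $\rho=c_1$, and (2) shows that $\rho\ge0$. For a split of $\mathcal X$, Assumption 2 gives
$$0<\mathbb E[P(A)P(A')]=(1-\rho)|A||A'|,$$
so $\rho<1$. ∎

### A.3 Proof of Proposition 2

**Sufficiency.** A Dirichlet vector is a normalized vector of independent gamma variables, and the proportions of such variables are independent of their sum. Apply this to the refinements of $\mathcal C$. For a Dirichlet process, the conditional laws $P(\cdot\mid C)$, $C\in\mathcal C$, are then jointly independent of $P^{\mathcal C}$.

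Since $\mu^{\mathcal C}$ is a function of these laws and of $\mu$, statement (ii) follows. The case $P=P^*$ is immediate, and (ii) clearly implies (i).

**Necessity.** Assume (i), so that every $(M_n)$ holds. Take $\rho$ from Proposition 1. If $\rho=0$, then $P=P^*$. Otherwise put $\kappa=(1-\rho)/\rho$.

When $A$ is either part of a split of $L$, let $\beta_n(A,L)$ be the $n$-th moment of the law $\mathrm{Beta}(\kappa|A|,\kappa|L\setminus A|)$:
$$\beta_n(A,L)=\prod_{j=0}^{n-1}\frac{\kappa|A|+j}{\kappa|L|+j}.$$
We prove by induction on $n$ that, for all such pairs,
$$\mathbb E[P(A)^n\mid\mathcal G_L]=\beta_n(A,L)\,P(L)^n.\tag{$S_n$}$$
The process $\mathrm{DP}(\kappa P^*)$ satisfies all these identities. Given the lower orders, expanding $(P(L)-P(A))^n$ therefore shows that $(S_n)$ for one part of a split implies it for the other.

*Step 1: orders one and two.* Lemma 1 gives $(S_1)$. For $(S_2)$, take $G,c_0,c_1$ as in the second case of Lemma 2, and put
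$$\alpha=\mathbb E\Big[\Big(|L|^{-1}\!\int_L\mu\,dP^*\Big)^2\Big],\qquad\alpha'=\mathbb E\Big[|L|^{-1}\!\int_L\mu^2\,dP^*\Big].$$
By Jensen's inequality, $\alpha'-\alpha$ is at least the variance of $m$ under $P^*(\cdot\mid L)$. This variance is positive by Assumption 3.

Assumption 1 and Lemma 2 give
$$\mathbb E[G\mu_L^2P(L)^2]=c_0|L|^2\alpha+c_1|L|\alpha'.$$
By $(M_2)$, the same quantity equals $\lambda(c_0|L|^2+c_1|L|)$, where $\lambda$ does not depend on $G$. Hence
$$c_0|L|(\lambda-\alpha)=c_1(\alpha'-\lambda).$$
This linear equation in $(c_0,c_1)$ is nontrivial because $\alpha\ne\alpha'$. Taking $G=1$ shows that $(1-\rho,\rho)$ solves it. Thus $c_0=\kappa c_1$ for every $G$.

It follows that $\mathbb E[GP(I)^2]=c_1|I|(\kappa|I|+1)$ for both $I=A$ and $I=L$. This is $(S_2)$.

*Step 2: order $n\ge3$, for three consecutive bands.* Assume the lower orders, and let $L=A\cup B\cup C$ with $A<B<C$. Write $T=P(L)$, $x=P(A)$, $z=P(C)$ and $\mathbb E'=\mathbb E[\cdot\mid\mathcal G_L]$. Put $u_i=\beta_i(A,A\cup B)$ and $v_i=\beta_i(C,B\cup C)$.

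For $i=1,2$, compute $\mathbb E'[x^iz^{n-i}]$ in two ways. Condition on $\mathcal G_{A\cup B}$ and use $(S_i)$, or condition on $\mathcal G_{B\cup C}$ and use $(S_{n-i})$. This yields
$$u_i\,\mathbb E'[(T-z)^iz^{n-i}]=v_{n-i}\,\mathbb E'[x^i(T-x)^{n-i}].\tag{4}$$
After expansion, the induction hypothesis determines every term except $\mathbb E'[x^n]$ and $\mathbb E'[z^n]$. Put
$$\xi=\mathbb E'[x^n]-\beta_n(A,L)T^n,\qquad\zeta=\mathbb E'[z^n]-\beta_n(C,L)T^n.$$
The Dirichlet process satisfies (4) with $\xi=\zeta=0$. So (4) reduces to
$$u_1\zeta=(-1)^nv_{n-1}\xi,\qquad u_2\zeta=(-1)^nv_{n-2}\xi.$$
Beta moments are positive and strictly decreasing, so $v_{n-1}/u_1<v_{n-2}/u_2$. Hence $\xi=\zeta=0$.

This proves $(S_n)$ whenever one part of the split can itself be split. In the continuous case every band can be split. The induction is then complete, and it has used only $(M_1)$ and $(M_2)$.

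*Step 3: order $n\ge3$, for two atoms.* In the ordinal case, it remains to treat a split $(A,A')$ of $L$ whose parts are carried by single points $x_1<x_2$. Put $R=P(A)/P(L)$ and $\eta=\mu(x_1)-\mu(x_2)$. Then $\mu_L=\mu(x_2)+\eta R$, and Assumption 1 gives
$$\mathbb E[\mu_L^n\mid\mathcal G_L]=\sum_{j=0}^n\binom nj\,\mathbb E[\mu(x_2)^{n-j}\eta^j]\;\mathbb E[R^j\mid\mathcal G_L].$$
Since $\eta\le0$ and $\mathbb E[\eta]<0$, we have $\mathbb E[\eta^n]\ne0$. By $(M_n)$ and the induction hypothesis, $\mathbb E[R^n\mid\mathcal G_L]$ is therefore constant. Its value is $\mathbb E[P(A)^n]/\mathbb E[P(L)^n]$.

Because $P^*$ is not carried by two points, some band $C$ is adjacent to $L$. Suppose it lies to the right; otherwise exchange the roles of $A$ and $A'$. With $L_1=A\cup A'\cup C$, Step 2 gives $(S_n)$ for the pairs $(A,L_1)$ and $(L,L_1)$. The constant is thus
$$\beta_n(A,L_1)/\beta_n(L,L_1)=\beta_n(A,L).$$

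*Step 4: the law of $P$.* Moments determine laws on $[0,1]$. So $P(A)/P(L)$ has the stated beta law and is independent of $\mathcal G_L$.

For a banding $C_1<\dots<C_r$, apply this with $A=C_j$ and $L=C_j\cup\dots\cup C_r$, for $j<r$. The resulting ratios are independent and give the stick-breaking representation of the Dirichlet law with parameters $\kappa|C_j|$. The finite-dimensional laws of the distribution function determine the law of $P$. Hence $P\sim\mathrm{DP}(\kappa P^*)$.

**General covariate spaces.** Choose $c$ such that $B=\{m>c\}$ has $0<P^*(B)<1$. Choose a Borel set $E\subset[0,1]$ such that $E$ and its complement both meet every subinterval in positive measure.

By the isomorphism theorem for atomless standard probability spaces, we may identify $B$ with $E$, and $B^c$ with $E^c$, up to null sets. The conditional laws of $P^*$ become normalized Lebesgue measures. Then $m$ is not a.e. constant on any band. So (ii) implies (i) in the continuous case, and (iii) follows. ∎

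### A.4 Proof of Proposition 3

Write $\langle f\rangle_C$ for the mean of $f$ under $P^*(\cdot\mid C)$. By Assumption 1,
$$\Theta(\mathcal C)=\sum_CP^*(C)\,\mathbb E\big[\langle mw\rangle_C/\langle w\rangle_C\big].\tag{5}$$

**Reduction to step functions.** Take increasing finite partitions $\mathcal B_n$ that generate the Borel $\sigma$-field. Let $m_n,w_n$ be the $P^*$-averages of $m,w$ on their cells. Define $\Theta_n$ by (5) with $m_n,w_n$ in place of $m,w$.

Put $M=\sup|m|$ and $g_n=|mw-m_nw_n|+M|w-w_n|$. Martingale convergence gives $g_n\to0$ in $L^1(\Pi\otimes P^*)$.

In a stratum $C$, the ratios in $\Theta$ and $\Theta_n$ differ by at most $\min(2M,\langle g_n\rangle_C/\langle w\rangle_C)$. By Markov's inequality, the strata with $\langle w\rangle_C<\varepsilon$ have total $P^*$-mass at most $2P^*(w<2\varepsilon)$. Therefore
$$\sup_{\mathcal C}|\Theta(\mathcal C)-\Theta_n(\mathcal C)|\le\varepsilon^{-1}\|g_n\|_1+4M\,(\Pi\otimes P^*)(w<2\varepsilon).$$
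Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $\Theta_n\to\Theta$ uniformly.

**Lower bound.** Fix a coupling $\gamma$, which we may take symmetric, and fix $n$. Let $B_i$ be the cells of $\mathcal B_n$, and let $m_i,w_i$ be the values of $m_n,w_n$ on $B_i$. Put $\gamma_{ij}=\gamma(B_i\times B_j)$ and $t=\frac12-\frac1{2\sqrt3}$.

Since $P^*$ has no atom, we can partition $\mathcal X$ into sets $C_{ij}$, each made of a piece of $B_i$ of mass $t\gamma_{ij}$ and a piece of $B_j$ of mass $(1-t)\gamma_{ij}$. Merging these two pieces into one stratum changes $\Theta_n$ by $\gamma_{ij}(m_i-m_j)\,\mathbb E[h(w_i,w_j)]$, where
$$h(p,q)=\frac{tp}{tp+(1-t)q}-t.$$
A direct computation gives
$$h(p,q)+h(q,p)=\frac{t(1-t)(1-2t)(p-q)^2}{(tp+(1-t)q)(tq+(1-t)p)}\ge\frac2{3\sqrt3}\Big(\frac{p-q}{p+q}\Big)^2.$$
Let $\mathcal C_+$ merge the two pieces exactly when $m_i>m_j$, and let $\mathcal C_-$ merge them exactly when $m_i<m_j$. By the symmetry of $\gamma$,
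$$\Theta_n(\mathcal C_+)-\Theta_n(\mathcal C_-)=\sum_{i,j}\gamma_{ij}|m_i-m_j|\,\mathbb E[h(w_i,w_j)]\ge\frac1{3\sqrt3}\sum_{i,j}\gamma_{ij}|m_i-m_j|\,\mathbb E\Big[\Big(\frac{w_i-w_j}{w_i+w_j}\Big)^2\Big].$$
Both marginals of $\gamma$ are $P^*$, so martingale and dominated convergence apply to the last sum as $n\to\infty$. Taking the supremum over $\gamma$ gives $\Delta\ge\Lambda/(3\sqrt3)$.

**The case $\Delta=0$.** If $w=1$ or $m$ is constant, (5) gives $\Delta=0$. Conversely, suppose that $\Delta=0$ and that $m$ is not a.e. constant. Choose $B=\{m>c\}$ with $0<P^*(B)<1$.

The lower bound for the product coupling shows that, almost surely, $w(x)=w(y)$ for a.e. $(x,y)\in B\times B^c$. By Fubini's theorem $w$ is a.e. constant, so $P=P^*$.

**Upper bounds.** Let $\operatorname{Cov}_C$ and $\operatorname{Var}_C$ refer to $P^*(\cdot\mid C)$. Since $\mathbb E[w]=1$ a.e., we have $\mathbb E[\operatorname{Cov}_C(m,w)]=0$. Hence (5) gives
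$$\Theta(\mathcal C)-\int m\,dP^*=\sum_CP^*(C)\,\mathbb E\Big[\operatorname{Cov}_C(m,w)\,\frac{1-\langle w\rangle_C}{\langle w\rangle_C}\Big].\tag{6}$$
The $\chi^2$ bound follows from $\langle w\rangle_C\ge\Gamma^{-1}$ and the two inequalities
$$|\operatorname{Cov}_C(m,w)|\le\tfrac12(\sup m-\inf m)\operatorname{Var}_C(w)^{1/2},\qquad \operatorname{Var}_C(w)^{1/2}\,|1-\langle w\rangle_C|\le\tfrac12\langle(w-1)^2\rangle_C.$$

For the bound in $\Lambda$, draw a stratum $C$ with probability $P^*(C)$. Draw $x,y,x'$ independently from $P^*(\cdot\mid C)$, and draw $z\sim P^*$ independently. Write $\mathsf E$ for expectation over these draws. Each of the four points has law $P^*$.

Given $C$ and $w$, the covariance in (6) is the mean of $\frac12(m(x)-m(y))(w(x)-w(y))$, and $1-\langle w\rangle_C$ is the mean of $w(z)-w(x')$. Using $\Gamma^{-1}\le w\le\Gamma$ and the Cauchy–Schwarz inequality under $\Pi$, the absolute value of (6) is at most
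$$2\Gamma^3\,\mathsf E\big[|m(x)-m(y)|\,d(x,y)\,d(x',z)\big]\le\Gamma^3\Big(\Lambda+\mathsf E\big[|m(x)-m(y)|\,d(x',z)^2\big]\Big).\tag{7}$$

The function $d$ is a pseudometric, because $|p-q|/(p+q)=\tanh(\frac12|\log p-\log q|)$ is a metric on $(0,\infty)$. We claim that some pair $(s,s')$ among the four points satisfies both
$$|m(s)-m(s')|\ge\tfrac13|m(x)-m(y)|\qquad\text{and}\qquad d(s,s')\ge\tfrac13d(x',z).$$
Otherwise, consider the graph on the four points whose edges are the pairs violating the first inequality. Every other pair violates the second. This graph or its complement is connected. A path with at most three edges, from $x$ to $y$ in the graph or from $x'$ to $z$ in its complement, then contradicts the triangle inequality.

Each of the six pairs is a coupling of $P^*$ with itself. So the last expectation in (7) is at most $6\cdot27\,\Lambda$. Thus (6) is bounded by $163\,\Gamma^3\Lambda$ in absolute value, and $\Delta\le326\,\Gamma^3\Lambda$. ∎

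### A.5 Proof of Corollary 3

Each condition is sufficient by (5). Necessity for the risk difference is part of Proposition 3.

If the risk ratio always equals $r$, apply Proposition 3 to $m=\mu^*(a,\cdot)-r\mu^*(b,\cdot)$. Here $\Theta\equiv0$, so $m$ is constant, and the constant is zero. The same argument covers an odds ratio that always equals $1$.

For the remaining case, we first show that the closure of $\{(\psi^{*a}_{\mathcal C},\psi^{*b}_{\mathcal C})\}_{\mathcal C}$ is convex. Given $\mathcal C$, $\mathcal C'$ and $\lambda\in(0,1)$, choose a set $E$ containing a fraction $\lambda$ of the $P^*$-mass of each cell of the common refinement of $\mathcal C$, $\mathcal C'$ and $\mathcal B_n$. Stratify $E$ by $\mathcal C$ and its complement by $\mathcal C'$. For either treatment, $\Theta_n$ then takes the value $\lambda\Theta_n(\mathcal C)+(1-\lambda)\Theta_n(\mathcal C')$. Uniform convergence proves convexity.

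If the odds ratio always equals $r\ne1$, this convex set lies on the curve $p(1-q)=rq(1-p)$, which contains no segment. The set is therefore a single point. Proposition 3, applied to each treatment, shows that both mean response functions are a.e. constant. ∎
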